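# Optimal Decoding of Complementary Probability Estimates beyond the Realizable Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be learned from complementary labels by estimating their conditional distribution and then decoding the estimate. Lin and Lin bounded the error of this reduction by the square root of an estimation loss, assuming only that the rows of the transition matrix are separated. They left the non-realizable case open. We determine exactly the smallest worst-case error that a deterministic decoder can guarantee, as a function of the Bayes error, the excess log loss, the separation of the rows and the inaccuracy of the matrix. An explicit tournament achieves this value in the same running time as nearest-row decoding. For the loss used by Lin and Lin, we also find the best constant over all randomized decoders. Finally, we give a decoder whose excess error is optimal within a universal factor for each individual transition matrix, invertible or not. Decoding by matrix inversion can be worse by an unbounded factor.

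## 1 Introduction

In complementary-label learning (CLL), a training instance is annotated with one of its incorrect classes, and the learner must still predict the correct class [7]. The annotation process is described by a transition matrix $T$. This matrix need not be uniform [11], and strongly biased matrices have recently been designed on purpose for problems with many classes [9]. Guarantees that hold for general matrices are therefore useful.

Lin and Lin [8] reduce CLL to probability estimation. They estimate the distribution of the complementary label and predict the class whose row of $T$ is nearest in $L_1$. Their main result (Proposition 2 and Corollary 1 of [8]) is

$$R_{01}\le \frac{4\sqrt2}{\gamma}\sqrt{R_{\mathrm{KL}}}+\frac{2\epsilon}{\gamma}. \tag{1}$$

Here $R_{01}$ is the classification error, $R_{\mathrm{KL}}$ is an estimation loss, $\gamma$ is the smallest distance between two rows, and $\epsilon$ is the inaccuracy of $T$.

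Related bounds come from learning with noisy labels. For an accurate invertible matrix, [12,13] bound the excess error by a multiple of $\|T^{-1}\|\sqrt\Delta$, where $\Delta$ is the excess log loss. For deterministic true labels, Wu, Grama and Szpankowski [10] decode online estimates when the noise distributions lie in separated sets. Their argument gives an error that is linear in the estimation loss.

These results leave a gap. When the true label is random, $R_{\mathrm{KL}}$ is positive even for a perfect estimator, and [8] leaves this non-realizable case open. The inversion bounds allow random labels, but they say nothing about singular matrices and little about nearly singular ones. We determine what the best decoder can guarantee. Our contributions are as follows.

1. We find the exact minimax error of deterministic decoding under the hypotheses of (1), for every Bayes error $R^*$ and every $\Delta$ (Proposition 1). For example, when $\Delta=\epsilon=0$, the optimal guarantee is $R_{01}\le(1+2/\gamma)R^*$.
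2. We give a tuning-free decoder that is within a factor of two of this optimum everywhere. Whenever the right side of (1) is $\beta<1$, its error is at most $\beta^2/4$ (Corollary 1).
3. We find the optimal linear bound in $R_{\mathrm{KL}}$ over all decoders, including randomized ones (Proposition 2).
4. For every fixed matrix, we determine the minimax excess error within a universal factor (Proposition 3). We also show that matrix inversion does not achieve it (Proposition 4).

## 2 Problem Setup

This section fixes the notation for ordinary and complementary labels. Logarithms are natural.

### 2.1 Ordinary-label learning

Let $K>2$, and let $\mathcal P$ be the set of probability vectors on $[K]$. We write $e_k$ for a one-hot vector and $q(A)=\sum_{l\in A}q_l$. An example $(X,Y)$ has posterior $\eta_k(x)=\Pr(Y=k\mid X=x)$. The Bayes error is
$$R^*=\mathbb E\big[1-\max_k\eta_k(X)\big].$$
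The realizable case is $R^*=0$.

### 2.2 Complementary-label learning

The learner is given a row-stochastic $K\times K$ matrix $T$ with rows $T_k$, and a tolerance $\epsilon\ge0$. Put $\gamma=\min_{i\ne j}\|T_i-T_j\|_1$. A row-stochastic matrix $S$ is *admissible* if $\max_k\|S_k-T_k\|_1\le\epsilon$.

Given $(X,Y)$, the complementary label $\bar Y$ is drawn from row $Y$ of an unknown admissible matrix $T'(X)$. Its posterior is $\bar\eta(x)=T'(x)^\top\eta(x)$. Our upper bounds allow $T'$ to depend on the instance. Our lower bounds use a constant $T'$, as in [8].

For an estimator $\bar f:\mathcal X\to\mathcal P$, define
$$\Delta=\mathbb E\,\mathrm{KL}\big(\bar\eta(X)\,\|\,\bar f(X)\big),\qquad R_{\mathrm{KL}}=\mathbb E\,\mathrm{KL}\big(T'_Y(X)\,\|\,\bar f(X)\big).$$
The first quantity is the excess log loss on complementary labels, and the second is the loss in (1). The chain rule gives $R_{\mathrm{KL}}=\Delta+I(Y;\bar Y\mid X)$, so the two agree in the realizable case.

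A *problem* consists of a law of $(X,Y)$, an admissible $T'$ and an estimator $\bar f$. It is an *$(r,\delta)$-problem* if $R^*\le r$ and $\Delta\le\delta$. A *decoder* maps $q=\bar f(X)$ to a label $\hat Y$, possibly at random, and its error is $R_{01}=\Pr(\hat Y\ne Y)$. Unless stated otherwise, a decoder may depend on $T,\epsilon,r$ and $\delta$. Ties are resolved in favor of the smallest label.

## 3 Proposed Decoders

Section 3.1 explains the difficulty of the non-realizable case. Section 3.2 defines three decoders and states their guarantees. Section 3.3 compares them with earlier methods. Table 1 gives a summary.

**Table 1.** Guarantees for decoding. The new bounds are defined in Section 3.2.

| Decoder | Condition | Guarantee | Optimality |
|---|---|---|---|
| $L_1$ [8] | $\gamma>0$ | (1) | not optimal |
| Inversion [12,13] | $T$ invertible, $\epsilon=0$ | $R_{01}-R^*=O(\lVert T^{-1}\rVert\sqrt\Delta)$ | not optimal |
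| Tournament | $\gamma>2\epsilon$ | worst-case error $\mathcal E(r,\delta)$ | exact among deterministic decoders |
| Randomized | $\gamma>2\epsilon$ | $R_{01}\le R_{\mathrm{KL}}/(2\phi(p))$ | exact constant among all decoders |
| Penalized | none | $R_{01}-R^*\le6\,\omega(r,\delta)$ | within a factor 24 for every $T$ |

### 3.1 Motivation

Take $K=3$, $\epsilon=0$ and $0<\gamma\le1$, and let
$$T_1=e_3,\qquad T_2=(1-\tfrac\gamma2)e_3+\tfrac\gamma2e_1,\qquad T_3=e_1.$$
Suppose that the posterior is $(1-\rho)e_1+\rho e_3$ and that the estimate is exact. If $\gamma/4<\rho\le\gamma/2$, the $L_1$ decoder outputs class 2 and is always wrong. Its ratio $R_{01}/R^*$ can therefore approach $4/\gamma$.

Part of this loss is unavoidable. At $\rho=\gamma/2$ the estimate equals $T_2$, which is also the exact estimate for the posterior $e_2$. A decoder that guarantees $R_{01}\le\alpha R^*$ for exact estimates must output class 2 there. Hence $\alpha\ge2/\gamma$, even with randomization.

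So no bound that depends on $T$ only through $\gamma$ can give Bayes consistency. The question is how the error must depend on $R^*$ and $\Delta$ together.

### 3.2 Methodology

**Overview.** Training is unchanged: any method that makes the complementary log loss small may be used. We change only the decoder.

For the first two decoders we assume $2\epsilon<\gamma$. Outside this range, (1) is vacuous. Set
$$\tau=\frac\gamma2-\epsilon,\qquad p=\frac{1+\tau}2,\qquad \Lambda(s)=\ln\frac{1+e^s}{2}.$$
For $z\in[0,1]$, let
$$\phi(z)=\sup_{s>0}\{sz-\Lambda(s)\}=\begin{cases}z\ln(2z)+(1-z)\ln(2-2z),&z\ge\frac12,\\ 0,&z<\frac12.\end{cases}$$
For $r\in[0,1]$ and $\delta\ge0$, define
$$\mathcal E(r,\delta)=\max\Big\{\mu\in[r,1]:\ \mu\,\phi\big(p(1-r/\mu)\big)\le\delta\Big\}. \tag{2}$$
The left side of the constraint is read as $0$ at $\mu=0$. It is continuous and nondecreasing in $\mu$, and it vanishes at $\mu=r$.

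**Tournament decoding.** For $i<j$, let $A_{ij}=\{l:T_{il}>T_{jl}\}$, and let $A_{ji}$ be its complement. Fix $s>0$. For all $i\neq j$, put
$$t_{ij}=T_i(A_{ij})-\frac\epsilon2,\qquad W_{ij}(q)=q(A_{ij})\big(e^{sp/t_{ij}}-1\big).$$
The numbers $t_{ij}$ are positive, as Appendix A.1 shows.

In a match between $i$ and $j$, label $i$ scores $W_{ij}$ and label $j$ scores $W_{ji}$. The label with the lower score is eliminated. The decoder $\mathrm{dec}_s$ starts with label 1, matches the current survivor against $2,\dots,K$ in turn, and returns the last survivor. It takes $O(K^2)$ operations.

Our main result is that this decoder is exactly minimax.

**Proposition 1.** *Let $0\le2\epsilon<\gamma$.*

*(a) For every $T$ with separation $\gamma$, every $s>0$ and every problem, $\mathrm{dec}_s$ satisfies*
$$\big(sp-\Lambda(s)\big)R_{01}\le\min\{sp\,R^*+\Delta,\ R_{\mathrm{KL}}\}. \tag{3}$$
*Consequently, for all $r\in[0,1]$ and $\delta\ge0$,*
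$$\inf_{s>0}\ \sup_{(r,\delta)\text{-problems}}R_{01}(\mathrm{dec}_s)\le\mathcal E(r,\delta).$$

*(b) Let $\gamma<2$ and $K\ge2+2\big\lceil\frac{2+\gamma}{4-2\gamma}\big\rceil$. There is a matrix $T$ with zero diagonal and separation $\gamma$ for which the following holds for all $r$ and $\delta$. Every deterministic decoder has $R_{01}\ge\mathcal E(r,\delta)$ on some $(r,\delta)$-problem. Every randomized decoder has $R_{01}\ge\mathcal E(r,\delta)/2$ on some $(r,\delta)$-problem.*

Appendix A.1 contains the proof. For $\gamma\le2/3$, the condition on $K$ is simply $K\ge4$. The two boundary cases of (2) are
$$\mathcal E(r,0)=\min\Big\{1,\Big(1+\frac1\tau\Big)r\Big\},\qquad \mathcal E(0,\delta)=\min\Big\{1,\frac{\delta}{\phi(p)}\Big\}.$$
The first identifies the irreducible error of the non-realizable case. The second shows that an inaccurate matrix creates no error floor in the realizable case.

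The sets $A_{ij}$ are Scheffé sets, and tournaments based on them are classical [3]. They have also been used under Huber contamination [2]. Tests that are robust to both contamination and KL perturbations are studied in [5]. What is new here is the exponential score $W_{ij}$ and the exact curve that it yields.

The best $s$ depends on $(r,\delta)$, but a fixed choice loses little.

**Corollary 1.** *On every problem, $\mathrm{dec}_{2\tau}$ satisfies*
$$R_{01}\le2\Big(1+\frac1\tau\Big)R^*+\frac{2\Delta}{\tau^2},\qquad R_{01}\le\frac{2R_{\mathrm{KL}}}{\tau^2},\qquad R_{01}\le2\,\mathcal E(R^*,\Delta).$$
*If the right side of (1) equals $\beta<1$, then $R_{01}\le\beta^2/4$.*

**Randomized decoding.** Proposition 1(b) leaves room for randomization to halve the error. In terms of $R_{\mathrm{KL}}$, this full gain is possible for any number of classes. Define
$$d_k(q)=\min_{P\in\mathcal P:\ \|P-T_k\|_1\le\epsilon}\mathrm{KL}(P\|q),\qquad w_k(q)=\max\Big\{0,\,1-\frac{d_k(q)}{2\phi(p)}\Big\}.$$

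**Proposition 2.** *Let $0\le 2\epsilon<\gamma$. Then $\sum_kw_k(q)\le1$ for every $q\in\mathcal P$. Any decoder that outputs each label $k$ with probability at least $w_k(q)$ satisfies, on every problem,*
$$R_{01}\le\frac{R_{\mathrm{KL}}}{2\phi(p)}\le\frac{4R_{\mathrm{KL}}}{(\gamma-2\epsilon)^2}.$$
*For the matrix of Proposition 1(b), no decoder achieves a smaller constant than $1/(2\phi(p))$, even on realizable problems.*

The proof, in Appendix A.3, uses a Pinsker-type inequality for several distributions. The case of two distributions is known [1,6].

**Penalized decoding.** Like (1), the preceding results are worst-case over the matrices with a given separation. A particular matrix may allow more. We now fix an arbitrary pair $(T,\epsilon)$ and study the excess error $R_{01}-R^*$.

The possible pairs of ordinary and complementary posteriors form the set
$$\mathcal C=\{(\eta,S^\top\eta):\eta\in\mathcal P,\ S\text{ admissible}\}.$$
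It is a polytope (Appendix A.4). For $\lambda>0$, define
$$\mathrm{pen}_\lambda(q)=\operatorname*{argmin}_{j\in[K]}\ \min_{(\eta,P)\in\mathcal C}\big\{\mathrm{KL}(P\|q)+\lambda(1-\eta_j)\big\}.$$
This deterministic decoder solves $K$ convex programs.

Its error is described by a two-point modulus, in the spirit of Donoho and Liu [4]. Write $\mathrm{JS}(P,P')=\frac12\mathrm{KL}(P\|\bar P)+\frac12\mathrm{KL}(P'\|\bar P)$, where $\bar P=(P+P')/2$. Let
$$\omega(r,\delta)=\max\ \frac t2\big[(\eta_i-\eta_j)+(\eta'_j-\eta'_i)\big]. \tag{4}$$
The maximum is over $t\in[0,1]$, labels $i\ne j$ and pairs $(\eta,P),(\eta',P')\in\mathcal C$ such that
$$\eta_i=\max_k\eta_k,\qquad \eta'_j=\max_k\eta'_k,\qquad \frac t2(2-\eta_i-\eta'_j)\le r,\qquad t\,\mathrm{JS}(P,P')\le\delta.$$
For fixed $(i,j)$, this is a convex program in $t$ and $(t\eta,tP,t\eta',tP')$.

**Proposition 3.** *Let $T$ and $\epsilon\ge0$ be arbitrary, and let $r\in(0,1]$ and $\delta>0$. On every $(r,\delta)$-problem, $\mathrm{pen}_{\delta/r}$ satisfies*
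$$R_{01}-R^*\le6\,\omega(r,\delta).$$
*Every decoder, randomized or not, has $R_{01}-R^*\ge\omega(r,\delta)/4$ on some $(r,\delta)$-problem.*

The constants do not depend on $K$, $T$ or $\epsilon$. Appendix A.4 gives the proof.

### 3.3 Connection to Previous Methods

The lower bound in Proposition 3 applies to all decoders. Hence no excess-error guarantee in terms of $(T,\epsilon,r,\delta)$ can improve on $6\omega$ by more than a factor of 24.

For an accurate invertible matrix with $\kappa=\|T^{-1}\|_2$, Appendix B shows that
$$\omega(r,\delta)\le4\kappa\sqrt{r\delta}+8\kappa^2\delta. \tag{5}$$
Since $\omega\le1$, this recovers the order $\kappa\sqrt\delta$ of the inversion bound, and it refines that order for small $r$.

The gain over inversion is not only a matter of analysis. The inversion decoder, called Max in [8], returns $\operatorname{argmax}_k((T^\top)^{-1}q)_k$. It is *Bayes consistent*, meaning that $R_{01}=R^*$ whenever $\Delta=0$. This property has a price.

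**Proposition 4.** *Let $\epsilon=0$ and $0<\xi\le1/2$. There is an invertible $4\times4$ matrix with zero diagonal and $\gamma=2/3$ such that:*

1. *every Bayes consistent decoder has $R_{01}=1$ on some $(0,\xi)$-problem;*
2. *$\mathrm{dec}_{2\tau}$ has $R_{01}\le18\xi$ on every $(0,\xi)$-problem.*

*Moreover, decoders chosen independently of $(r,\delta)$ cannot satisfy the upper bound of Proposition 3, whatever universal constant replaces 6.*

The parameter $\lambda$ governs this trade-off. A small value trusts the estimate, as inversion does. A large value favors nearly deterministic labels, as nearest-row decoding does.

## 4 Conclusion

We determined the exact worst-case error of deterministic decoding with random labels and an inaccurate, possibly singular, transition matrix. This settles the non-realizable case of the reduction in [8]. We also obtained the optimal constant for randomized decoding in terms of the original loss, and the optimal order of the excess error for every matrix. For randomized decoders with $r>0$, Proposition 1 determines the minimax error only within a factor of two. Its exact value remains open.

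## References

1. Briët, J., Harremoës, P.: Properties of classical and quantum Jensen–Shannon divergence. Physical Review A 79 (2009)
2. Chen, M., Gao, C., Ren, Z.: A general decision theory for Huber's ε-contamination model. Electronic Journal of Statistics 10 (2016)
3. Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer (2001)
4. Donoho, D.L., Liu, R.C.: Geometrizing rates of convergence, II. Annals of Statistics 19 (1991)
5. Gül, G., Zoubir, A.M.: Minimax robust hypothesis testing. IEEE Transactions on Information Theory 63 (2017)
6. Guntuboyina, A.: Lower bounds for the minimax risk using f-divergences, and applications. IEEE Transactions on Information Theory 57 (2011)
7. Ishida, T., Niu, G., Hu, W., Sugiyama, M.: Learning from complementary labels. NeurIPS (2017)
8. Lin, W.-I., Lin, H.-T.: Reduction from complementary-label learning to probability estimates. arXiv:2209.09500 (2022)
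9. Mai, T.-H., Chiang, C.-K., Shih, H.-H., Niu, G., Sugiyama, M., Lin, H.-T.: Embracing biased transition matrices for complementary-label learning with many classes. arXiv:2605.15586 (2026)
10. Wu, C., Grama, A., Szpankowski, W.: Robust online classification: From estimation to denoising. arXiv:2309.01698 (2023)
11. Yu, X., Liu, T., Gong, M., Tao, D.: Learning with biased complementary labels. ECCV (2018)
12. Zhang, J., Wang, Y., Scott, C.: Learning from label proportions by learning with label noise. NeurIPS (2022)
13. Zhang, M., Lee, J., Agarwal, S.: Learning from noisy labels with no change to the training process. ICML (2021)

## A Proofs

We use the Donsker–Varadhan inequality: for $P,q\in\mathcal P$ and $g\in\mathbb R^K$,
$$\mathrm{KL}(P\|q)\ge\sum_lP_lg_l-\ln\sum_lq_le^{g_l}. \tag{6}$$
We also use the identity
$$sp-\Lambda(s)=\frac{s\tau}2-\ln\cosh\frac s2. \tag{7}$$

In the lower bounds we describe a single point $x_1$. Any remaining probability is placed on a second point, where the label is deterministic and the estimate is exact. That point contributes nothing to $R^*$, $\Delta$ or $R_{\mathrm{KL}}$.

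### A.1 Proof of Proposition 1

**The losing score in a match.** By the choice of the sets $A_{ij}$,
$$t_{ij}+t_{ji}=1+\tfrac12\|T_i-T_j\|_1-\epsilon\ge2p.$$
Since $t_{ji}\le1$, we have $t_{ij}\ge\tau>0$.

Consider $h(t)=1/(e^{sp/t}-1)$ for $t>0$. With $u=sp/(2t)$,
$$h'(t)=\frac1{sp}\Big(\frac u{\sinh u}\Big)^2.$$
This derivative is positive. It increases with $t$, because $u/\sinh u$ decreases in $u$. Thus $h$ is increasing and convex, and $h(t_{ij})+h(t_{ji})\ge2h(p)=2/(e^s-1)$.

The sets $A_{ij}$ and $A_{ji}$ partition $[K]$, so
$$1=W_{ij}h(t_{ij})+W_{ji}h(t_{ji})\ge\frac{2\min\{W_{ij},W_{ji}\}}{e^s-1}.$$
Therefore, if $i$ loses to $j$, then $\ln(1+W_{ij})\le\Lambda(s)$.

**Proof of (a).** Fix $q$, and let $\hat y=\mathrm{dec}_s(q)$. Take any $\eta\in\mathcal P$ and any admissible $S$, and put $P=S^\top\eta$.

Each label $i\ne\hat y$ lost a match to some $j$. Admissibility gives $S_i(A_{ij})\ge t_{ij}$, and hence $P(A_{ij})\ge\eta_it_{ij}$. Apply (6) with $g=(sp/t_{ij})\mathbf 1_{A_{ij}}$ to get
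$$\mathrm{KL}(P\|q)\ge sp\,\eta_i-\ln(1+W_{ij})\ge sp\,\eta_i-\Lambda(s). \tag{8}$$

Let $c=sp-\Lambda(s)$. We claim that every label $i$ satisfies
$$c\,(1-\eta_{\hat y})\le sp\,(1-\eta_i)+\mathrm{KL}(P\|q). \tag{9}$$
This is trivial if $c\le0$, so suppose $c>0$. If $i=\hat y$, it follows from $c\le sp$. If $i\ne\hat y$, then (8) shows that the right side is at least $c$.

Apply (9) with $q=\bar f(X)$, $S=T'(X)$, $\eta=\eta(X)$ and $i$ a Bayes label. Taking expectations gives $cR_{01}\le spR^*+\Delta$. Applying it instead with $\eta=e_Y$ and $i=Y$ gives $cR_{01}\le R_{\mathrm{KL}}$. This proves (3).

The last claim of (a) is trivial if $\mathcal E(r,\delta)=1$. Otherwise take any $\mu\in(\mathcal E(r,\delta),1]$. By (2) and the definition of $\phi$,
$$\sup_{s>0}\{sp(\mu-r)-\mu\Lambda(s)\}>\delta.$$
So some $s$ satisfies $\mu\,(sp-\Lambda(s))>spr+\delta\ge0$. For this $s$, (3) gives $R_{01}<\mu$ on every $(r,\delta)$-problem. Now let $\mu$ decrease to $\mathcal E(r,\delta)$.

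**Proof of (b).** Let $n=\lceil(2+\gamma)/(4-2\gamma)\rceil$. Choose disjoint sets $A,B\subseteq\{3,\dots,K\}$ of size $n$, and a permutation $\pi$ of $\{3,\dots,K\}$ without fixed points. Write $u_C$ for the uniform distribution on a set $C$, and put $Q_z=zu_A+(1-z)u_B$. With $p_0=\frac12+\frac\gamma4$, define
$$T_1=Q_{p_0},\qquad T_2=Q_{1-p_0},\qquad T_k=e_{\pi(k)}\quad(k\ge3).$$

The diagonal is zero. The first two rows are at distance $\gamma$. Each of them is at distance at least $2(1-p_0/n)\ge\gamma$ from every later row. The later rows are at distance 2 from one another. The separation is therefore exactly $\gamma$.

Obtain $T'$ by replacing the first two rows with $Q_p$ and $Q_{1-p}$. It is admissible because $2(p_0-p)=\epsilon$.

Let $\mu=\mathcal E(r,\delta)$, which we may assume is positive. Put
$$\rho=\min\Big\{\frac r\mu,\ 1-\frac1{2p}\Big\}<\frac12,\qquad z=p(1-\rho)=\max\Big\{p\Big(1-\frac r\mu\Big),\frac12\Big\}.$$
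We define two problems. In both, $x_1$ has probability $\mu$ and $\bar f(x_1)=Q_{1/2}$. The posteriors at $x_1$ are
$$\eta^{(1)}=(1-\rho)e_1+\rho\,u_{\pi^{-1}(B)},\qquad \eta^{(2)}=(1-\rho)e_2+\rho\,u_{\pi^{-1}(A)}.$$
The complementary posteriors are then $Q_z$ and $Q_{1-z}$. Thus both problems have
$$R^*=\mu\rho\le r,\qquad \Delta=\mu\phi(z)=\mu\,\phi\big(p(1-r/\mu)\big)\le\delta.$$

The decoder receives the same input at $x_1$ in both problems, while $\eta^{(1)}$ and $\eta^{(2)}$ have disjoint supports. A deterministic output therefore has posterior probability zero in one of the problems, and there $R_{01}\ge\mu$. For a randomized output, the two probabilities of being correct at $x_1$ sum to at most one. So $R_{01}\ge\mu/2$ in one of the problems. ∎

### A.2 Proof of Corollary 1

For $s=2\tau$ we have $sp=\tau(1+\tau)$. By (7) and $\ln\cosh\tau\le\tau^2/2$, we also have $sp-\Lambda(s)\ge\tau^2/2$. The first two bounds now follow from (3).

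For the third, let $\mu=\mathcal E(R^*,\Delta)$. We may assume $\mu<1$. By continuity, the constraint in (2) then holds with equality. Also, $\mu\ge\mathcal E(R^*,0)=(1+1/\tau)R^*$.

If $\mu=0$, then $R^*=\Delta=0$, and the first bound gives $R_{01}=0$. Otherwise put $v=1-(1+1/\tau)R^*/\mu\in[0,1]$. Since KL divergence is at most $\chi^2$ divergence,
$$\Delta=\mu\,\phi\Big(\frac{1+\tau v}2\Big)\le\mu\tau^2v^2.$$
The first bound gives $R_{01}\le2\mu(1-v+v^2)\le2\mu$.

Finally, write $\beta=a+b$, where $a=4\sqrt{2R_{\mathrm{KL}}}/\gamma$ and $b=2\epsilon/\gamma$. Then
$$\frac{2R_{\mathrm{KL}}}{\tau^2}=\frac{a^2}{4(1-b)^2}.$$
If $\beta<1$, then $\beta(1-b)-a=b(1-\beta)\ge0$. So $a/(1-b)\le\beta$, and the last claim follows. ∎

### A.3 Proof of Proposition 2

We first show that if $m\ge2$ and $P_1,\dots,P_m\in\mathcal P$ have pairwise $L_1$ distances at least $2\tau$, then every $q\in\mathcal P$ satisfies
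$$\sum_{k=1}^m\mathrm{KL}(P_k\|q)\ge2(m-1)\phi(p). \tag{10}$$

For each coordinate $l$, sort the indices $k$ by increasing $P_{kl}$. In that order, assign them the scores $\sigma_{kl}=1-m,\,3-m,\,\dots,\,m-1$. The classical rank formula for Gini's mean difference states that $\sum_k\sigma_{kl}P_{kl}=\sum_{i<j}|P_{il}-P_{jl}|$. Summing over $l$ gives
$$\sum_{k,l}\sigma_{kl}P_{kl}\ge m(m-1)\tau.$$
Moreover, $\sum_ke^{\theta\sigma_{kl}}=\sinh(m\theta)/\sinh\theta$ for every $l$ and every $\theta>0$.

Apply (6) to $P_k$ with $g_l=\theta\sigma_{kl}$, and sum over $k$. By concavity of the logarithm,
$$\sum_k\mathrm{KL}(P_k\|q)\ge\theta m(m-1)\tau-m\ln\frac{\sinh(m\theta)}{m\sinh\theta}.$$

Let $F(u)=\ln(\sinh u/u)$. This is the cumulant generating function of the uniform law on $[-1,1]$, so it is convex. Put $\theta=2y/m$ with $y>0$. The logarithm above then equals $F(2y)-F(2y/m)$. Since $2y/m\le y$, comparing the slopes of $F$ over $[2y/m,2y]$ and $[y,2y]$ gives
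$$F(2y)-F(2y/m)\le\frac{2(m-1)}m\big(F(2y)-F(y)\big)=\frac{2(m-1)}m\ln\cosh y.$$
Hence $\sum_k\mathrm{KL}(P_k\|q)\ge2(m-1)(y\tau-\ln\cosh y)$. By (7), taking the supremum over $y>0$ proves (10).

Now suppose that exactly $m$ of the weights $w_k(q)$ are positive. If $m\le1$, their sum is at most one. If $m\ge2$, the minimizers defining the corresponding $d_k(q)$ are at pairwise distance at least $\gamma-2\epsilon=2\tau$. By (10), the weights sum to at most $m-(m-1)=1$.

Given $(X,Y)$, the decoder errs with probability at most
$$1-w_Y(\bar f(X))\le\frac{d_Y(\bar f(X))}{2\phi(p)}\le\frac{\mathrm{KL}(T'_Y(X)\|\bar f(X))}{2\phi(p)}.$$
Taking expectations proves the first inequality. The second follows from Pinsker's inequality, which gives $2\phi(p)\ge\tau^2$.

For optimality, apply Proposition 1(b) with $r=0$ and $0<\delta\le\phi(p)$. It gives a realizable problem with $R_{\mathrm{KL}}=\Delta\le\delta$ and $R_{01}\ge\delta/(2\phi(p))$. ∎

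### A.4 Proof of Proposition 3

A pair $(\eta,P)$ with $\eta\in\mathcal P$ lies in $\mathcal C$ exactly when $P=\sum_kV_k$ for nonnegative vectors $V_k$ satisfying
$$\sum_lV_{kl}=\eta_k,\qquad \|V_k-\eta_kT_k\|_1\le\epsilon\eta_k.$$
Thus $\mathcal C$ is a polytope. By compactness and lower semicontinuity of KL, the extrema defining $\mathrm{pen}_\lambda$ and $\omega$ are attained. Write $\omega=\omega(r,\delta)$.

**Upper bound.** Fix $x$. Let $(\eta,P)=(\eta(x),\bar\eta(x))$ and $q=\bar f(x)$, and let $i$ be a Bayes label. Put
$$c(x)=\frac{1-\eta_i}r+\frac{\mathrm{KL}(P\|q)}\delta.$$
Then $\mathbb E\,c(X)\le2$, so we may assume that $c(x)$ is finite.

Let $j$ be the output of the decoder, and let $(\eta',P')$ be its minimizing pair. Since $\lambda=\delta/r$, minimality gives
$$\frac{1-\eta'_j}r+\frac{\mathrm{KL}(P'\|q)}\delta\le c(x).$$
Minimality also forces $\eta'_j=\max_k\eta'_k$.

If $j=i$, the conditional excess error is zero. Suppose that $j\ne i$. We have $\frac12(2-\eta_i-\eta'_j)\le r\,c(x)$ and
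$$\mathrm{JS}(P,P')=\tfrac12\mathrm{KL}(P\|q)+\tfrac12\mathrm{KL}(P'\|q)-\mathrm{KL}(\bar P\|q)\le\delta\,c(x).$$
So $t=1/(1+c(x))$ is feasible in (4). Because $\eta'_j\ge\eta'_i$, the conditional excess error satisfies
$$\eta_i-\eta_j\le2\omega\,(1+c(x)).$$
Taking expectations gives $R_{01}-R^*\le6\omega$.

**Lower bound.** Take a maximizer $(t,i,j,\eta,P,\eta',P')$ of (4). A third label might be nearly optimal for both $\eta$ and $\eta'$. We rule this out by adding the same mass to both posteriors.

Let $\sigma=\eta+\eta'$ and $M=\max_k\sigma_k$, and set
$$a=\frac{M-\sigma_i}2,\qquad a'=\frac{M-\sigma_j}2,\qquad v=ae_i+a'e_j,\qquad N=1+a+a'.$$
Every coordinate of $\sigma+2v$ is at most $M$.

For $k\ne i$, we have $\eta_k-\eta_i\le\min\{0,1-2\eta_i\}$ and $\eta'_k-\eta'_i\le1$. Hence $a\le\min\{\frac12,1-\eta_i\}$. By symmetry, $a'\le\min\{\frac12,1-\eta'_j\}$. In particular, $N\le2$.

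We define two problems. In both, $x_1$ has probability $tN/2\le1$, and $\bar f(x_1)=(\bar P+T^\top v)/N$. The pairs of ordinary and complementary posteriors at $x_1$ are
$$\frac1N(\eta+v,\ P+T^\top v)\qquad\text{and}\qquad\frac1N(\eta'+v,\ P'+T^\top v).$$
Both pairs lie in $\mathcal C$ by convexity. Each is therefore generated by an admissible matrix, which we take as $T'$ in that problem.

In the first problem,
$$R^*\le\frac t2(1-\eta_i+a')\le\frac t2(2-\eta_i-\eta'_j)\le r.$$
By the log-sum inequality, adding the same nonnegative vector to both arguments does not increase KL divergence. Therefore
$$\Delta\le\frac t2\mathrm{KL}(P\|\bar P)\le t\,\mathrm{JS}(P,P')\le\delta.$$
The second problem satisfies the same bounds by symmetry.

If the decoder outputs $k$ at $x_1$, its excess errors in the two problems sum to at least
$$\frac t2\big[\eta_i+a+\eta'_j+a'-(\sigma+2v)_k\big]\ge\frac t2\Big[\eta_i+\eta'_j-\frac{\sigma_i+\sigma_j}2\Big]=\frac\omega2.$$
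The output at $x_1$ has the same law in both problems. Averaging over this law shows that one of the two excess errors is at least $\omega/4$. ∎

## B Details of the Connections to Previous Methods

**Proof of (5).** Take a maximizer of (4), and write $\omega=tJ$ with
$$J=\tfrac12\big[(\eta_i-\eta'_i)+(\eta'_j-\eta_j)\big]\ge0.$$
Since $\epsilon=0$, we have $P-P'=T^\top(\eta-\eta')$. By Pinsker's inequality,
$$J\le\|\eta-\eta'\|_2\le\kappa\|P-P'\|_1\le\kappa\sqrt{8\,\mathrm{JS}(P,P')}.$$
Hence $\omega^2\le8\kappa^2t\delta$.

Next, $\eta_j\le1-\eta_i$ and $\eta'_i\le1-\eta'_j$ imply $J\ge\eta_i+\eta'_j-1$. It follows that
$$t\le tJ+t(2-\eta_i-\eta'_j)\le\omega+2r.$$
Thus $\omega^2\le8\kappa^2\delta(\omega+2r)$. Solving this quadratic inequality gives (5). ∎

**Proof of Proposition 4.** Let
$$T_1=\tfrac23e_3+\tfrac13e_4,\qquad T_2=e_3,\qquad T_3=\xi e_1+(1-\xi)e_4,\qquad T_4=e_2.$$
The diagonal is zero, and the rows span $\mathbb R^4$. The closest rows are $T_1$ and $T_2$, so $\gamma=2/3$ and $\tau=1/3$. Corollary 1 gives $R_{01}\le8R^*+18\Delta$ for $\mathrm{dec}_{2\tau}$, which proves item 2.

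The vector $q=\frac23T_2+\frac13T_3$ is the exact estimate for the posterior $\frac23e_2+\frac13e_3$. A Bayes consistent decoder must therefore output class 2 at $q$ with probability one. Now take $Y\equiv1$ and $\bar f\equiv q$. This problem has $R^*=0$ and
$$\Delta=\mathrm{KL}(T_1\|q)=-\tfrac13\ln(1-\xi)\le\xi,$$
and the decoder is always wrong. This proves item 1.

Finally, suppose that one decoder for this matrix has excess error at most $C\omega(r,\delta)$ on all $(r,\delta)$-problems, for all $r\in(0,1]$ and $\delta>0$. Letting $\delta\to0$ in (5) shows that it is Bayes consistent. Item 1 then gives $1\le C\omega(\xi,\xi)$.

On the other hand, the lower bound of Proposition 3, applied to $\mathrm{dec}_{2\tau}$, gives $\omega(\xi,\xi)\le4(8\xi+18\xi)=104\xi$. Hence $C\ge1/(104\xi)$, which is unbounded as $\xi\to0$. ∎
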